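# Learning with Logical Constraints: Tractable Monotone Losses Force Shortcut Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A translation of logical constraints into losses is expected to be cheap, to respect entailment, and to keep a model from satisfying a rule $P\to Q$ merely by falsifying $P$. We prove that these goals are incompatible. Take any polynomial-time loss that depends only on the meaning of a formula, any premise $P$, and any conclusion $Q$ whose short clauses exclude sufficiently many assignments. For almost every way of flipping the polarities in $Q$, the loss of $P\to Q$ equals the loss of $\neg P$, even when $Q$ is trivial to satisfy. A qualitative version needs only $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Under a nonuniform form of $\mathsf{W[1]}\ne\mathsf{FPT}$ the bound is sharp: on bounded-width conclusions, such a loss is at most polynomially better than testing a single guess. We also treat monotone losses defined only on CNFs, and show that every efficient learner fails on some rephrasing of the rule. The proofs extend the Valiant–Vazirani theorem from a single solution to solution sets of a prescribed shape.

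## 1 Introduction

A common way to give a neural network symbolic knowledge is to turn a logical constraint into an extra loss term. Existing translations fall into two groups. Probabilistic ones (Xu et al., 2018; Manhaeve et al., 2018) depend only on what the constraint means, but are intractable in general. Fuzzy ones (Fischer et al., 2019; van Krieken et al., 2022) are cheap, but change when the constraint is rewritten.

Li et al. (2023) identified a failure seen in both groups, *shortcut satisfaction*: given $P\to Q$, the network learns $\neg P$. They sought a translation that is cheap, avoids this shortcut, and is *monotone*, meaning that a stronger constraint never has a smaller loss. Their own translation is not monotone (Section 2.2). This leaves the question of whether any translation has all three properties.

Known hardness results do not answer it. Cheap monotone losses exist, and hardness of model counting only says that one particular loss is expensive on some formulas. One could still hope for a cheap monotone loss that gives up on contrived formulas and works on simple rules. A typical simple rule is the grammar constraint of Li et al. that no two adjacent symbols are operators,
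$$Q=\bigwedge_{i<n}(\neg x_i\vee\neg x_{i+1}).$$

We show that this hope fails already for such rules. A monotone loss must treat a simple rule exactly as it treats the most obscure equivalent formula. We construct equivalent formulas that cannot be efficiently told apart from a contradiction. The loss therefore treats $Q$ as false, and $P\to Q$ as $\neg P$.

Our contributions are: 1) an impossibility theorem for all tractable losses that depend only on meaning, which applies to each sufficiently restrictive rule and has a sharp threshold; 2) extensions to monotone losses defined only on CNFs and to arbitrary learners; 3) an unconditional embedding theorem that hides a satisfiability instance in the translates of a given constraint.

## 2 Translating Logic into Losses

### 2.1 Constraints and Rules

Formulas are built from constants and literals over $x_1,\dots,x_n$ using $\wedge,\vee,\neg$. We write $|\alpha|$ for the bit length of $\alpha$ and $\mu(\alpha)$ for the fraction of assignments satisfying it. Logarithms are binary. For $r\in\{0,1\}^n$, the *shift* $\alpha^r(x)=\alpha(x\oplus r)$ flips the polarity of the variables selected by $r$. Each literal carries a sign bit, so shifting preserves length.

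Fix a constant $w\ge1$. A $w$-CNF has at most $w$ literals per clause. A *matching* is a conjunction of nonempty clauses of width at most $w$ on pairwise disjoint sets of variables. Its size is its number of clauses. We measure how restrictive a satisfiable formula $Q$ is in two ways.

- Let $\bar Q$ be the conjunction of all clauses of width at most $w$ that $Q$ entails, and put $t(Q)=\log(1/\mu(\bar Q))$. For a $w$-CNF this is $\log(1/\mu(Q))$.
- For a $w$-CNF, let $\nu(Q)$ be the size of a largest matching among its clauses.

If $Q$ is a $w$-CNF with each variable in at most $\Delta$ clauses, a greedy choice gives $\nu(Q)\ge t(Q)/(w\Delta)$.

A *loss* assigns a real number $S_\alpha(p)$ to a formula $\alpha$ and a *state* $p$. The state is a bit string that may contain predictions, weights and data. An *instance* consists of a formula $\beta$ standing for $\neg P$, a satisfiable conclusion $Q$, and a state $p$. Its size is $N=n+|\beta|+|Q|+|p|$, and we assume $N\ge4$. We consider two settings, each with its own *strength* $\ell$.

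- **General setting.** The loss accepts all formulas, $\beta$ and $Q$ are arbitrary, and $\ell=t(Q)$.
- **Clausal setting.** The loss need only accept CNFs, $\beta$ is a CNF, $Q$ is a $w$-CNF, and $\ell=\nu(Q)$. A disjunction of CNFs is expanded by distributivity.

Losses on real threshold atoms are covered as well. Read $x_i$ as $v_i\ge1$ and $\neg x_i$ as $v_i\le0$, and add the clauses $v_i\le0\vee v_i\ge1$. This preserves entailment.

### 2.2 Desired Properties

**(A) Monotonicity.** A loss is *monotone* if $\alpha\models\alpha'$ implies $S_\alpha\ge S_{\alpha'}$. It is *semantic* if $\alpha\equiv\alpha'$ implies $S_\alpha=S_{\alpha'}$. Every monotone loss is semantic.

With converged dual variables, the loss of Li et al. (2023) is the maximum over clauses of the smallest violation of an atom in the clause. Their Theorem 2 asserts monotonicity, but this fails when a variable is bounded from both sides. The formulas
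$$v_1\le0\qquad\text{and}\qquad(v_1\le0\vee v_2\le0)\wedge(v_1\le0\vee v_2\ge1)$$
are equivalent, yet at $v=(1,\tfrac12)$ their losses are $1$ and $\tfrac12$.

**(B) Tractability.** Each state specifies a tolerance $\varepsilon\ge0$. A loss is *tractable* if a randomized algorithm, in time polynomial in $n+|\alpha|+|p|$, outputs a rational within $\varepsilon$ of $S_\alpha(p)$ with probability at least $2/3$. This includes exact evaluation ($\varepsilon=0$), numerical evaluation ($1/\varepsilon$ in binary) and Monte Carlo evaluation ($1/\varepsilon$ in unary).

**(C) Noticing the conclusion.** A loss can only steer training away from the shortcut if it distinguishes $P\to Q$ from $\neg P$. Any single rule can be distinguished by hard-coding one of its models. We therefore draw $r$ uniformly and define the *notice probability*
$$\gamma=\Pr_r\big[\,|S_{\beta\vee Q^r}(p)-S_\beta(p)|>2\varepsilon\,\big].$$
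The state is fixed before $r$ is drawn. Thus the rule is the only source of information about the intended polarities, as when the labels of the conclusion's concepts are missing.

### 2.3 Hardness Assumptions

We use the following hypotheses, one at a time.

- **(H1)** $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
- **(H2)** For some $\delta>0$, 3-SAT on $k$ variables needs circuits of size $2^{k^\delta}$ for all large $k$.
- **(H3)** For every $E$ there is a $D$ such that detecting a $D$-clique in an $m$-vertex graph needs circuits of size $m^E$ for all large $m$.

The last is a nonuniform, almost-everywhere form of $\mathsf{W[1]}\ne\mathsf{FPT}$. We do not use the Exponential Time Hypothesis, which recent preprints claim to refute (see Gaspers, 2026, Sec. 2.5).

## 3 Shortcut Satisfaction Is Unavoidable

### 3.1 Semantic Losses

Our main result is proved in Appendix B. Its constants depend only on $w$ and on the loss.

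**Theorem 1.** *Let $S$ be a tractable semantic loss, in either setting.*

*(a) Assume (H1). Take a sequence of instances, one for each large $n$, with $N=n^{O(1)}$ and $\ell\ge n^{\Omega(1)}$. For every constant $a$, we have $\gamma<n^{-a}$ for infinitely many $n$.*

*(b) Assume (H2). There are $C,c>0$ such that every instance with $\ell\ge(\log N)^C$ has $\gamma\le2^{-\ell^c}$.*

*(c) Assume (H3). There are $C,c>0$ such that every instance with $\ell\ge C\log N$ has $\gamma\le2^{-c\ell}$.*

*Remarks.* For a $w$-CNF in the general setting, part (c) says that $\mu(Q)\le N^{-C}$ implies $\gamma\le\mu(Q)^c$. The premise is arbitrary, and the network may be certain that it holds. If $P$ is a tautology, the loss cannot tell $Q^r$ from a contradiction.

**Training trajectories.** Let $\varepsilon=0$. Suppose a training procedure accesses the rule only by evaluating the loss at $L$ adaptively chosen states, each with notice probability at most $\gamma$. Fix its random choices and apply a union bound to the states it visits when trained on $\neg P$. With probability at least $1-L\gamma$, training on $P\to Q^r$ follows exactly the same trajectory.

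For a differentiable monotone loss, gradient queries at interior states do not help. The function $S_\beta-S_{\beta\vee Q^r}$ is nonnegative, so its gradient vanishes wherever its value does.

**Fixed rules.** The usual losses are unchanged when a variable is negated in the formula and its prediction $p_i$ is replaced by $1-p_i$. If $P$ and $Q$ use disjoint variables, the shift can then be moved from the rule to the state. The bounds hold for the unshifted rule $P\to Q$ at any random initialization that is symmetric under flips of the variables of $Q$.

### 3.2 Monotone Losses on Clausal Formulas

The translation of Li et al. acts on CNFs, and a restrictive CNF need not contain a large matching. For monotone losses we can remove this requirement. The proof is in Appendix C.

**Theorem 2.** *Assume (H2), and let $S$ be a tractable monotone loss defined on CNFs. There are $C,c>0$ such that, for every instance with CNFs $\beta,Q$ and $t(Q)\ge(\log N)^C$,*
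$$\Pr_r\big[\,0\le S_\beta(p)-S_{\beta\vee Q^r}(p)\le2n\varepsilon\,\big]\ \ge\ 1-2^{-t(Q)^c}.$$

*Remarks.* Any polynomial-time repair of the example in Section 2.2 that restores monotonicity must therefore bring the shortcut back on these rules.

### 3.3 Arbitrary Learners

A *learner* is a randomized polynomial-time algorithm that maps $(\alpha,p)$ to an assignment. It may use dual variables, a solver or any other device. Given *phrasings* $\alpha_r\equiv\beta\vee Q^r$, its *success probability* is the probability, over $r$ and its coins, that its output on $(\alpha_r,p)$ satisfies $Q^r$. An unsuccessful output can satisfy the rule only through the shortcut. In the clausal setting all phrasings are CNFs.

**Theorem 3.** *Fix a learner, in either setting.*

*(i) If its output distribution depends only on $p$ and the meaning of $\alpha$, then its success probability obeys all three bounds of Theorem 1.*

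*(ii) Without that condition, fix any constant $a$. Under (H1), along any sequence as in Theorem 1(a), infinitely many instances have phrasings of length $n^{O(1)}$ with success probability below $n^{-a}$. Under (H3), there is a $C$ such that every instance with $\ell\ge C\log N$ has phrasings of length at most $N^C$ with success probability at most $N^{-a}$.*

*Remarks.* An efficient method that escapes the shortcut on such a rule does so because of how the rule was written. The proof is in Appendix B.

### 3.4 Tightness of the Results

**The threshold.** The loss that evaluates $\neg\alpha$ at the rounded prediction is tractable and monotone. It has $\gamma=\mu(Q)$ whenever $P$ holds at that prediction. So for $w$-CNFs in the general setting, Theorem 1(c) is optimal up to its constants.

**The hypotheses.** Let $P$ be true and let all predictions lie in $(0,1)$. The loss of Xu et al. (2018) is monotone and notices every satisfiable conclusion. The product t-norm loss is tractable and notices every satisfiable CNF. So neither property can be dropped. Some hardness assumption is also needed: if $\mathsf P=\mathsf{NP}$, the indicator of unsatisfiability is tractable and monotone and has $\gamma=1$.

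**The width.** In the clausal setting, Theorem 3(ii) fails already for clauses of width $\lceil2\log\log n\rceil$. This follows from the next proposition, proved in Appendix D.

**Proposition 1.** *Let $Q$ be a conjunction of variable-disjoint clauses of width exactly $w$, where $w\le\log n$. Given $Q$ and any CNF $\alpha\equiv Q^r$ with $L$ clauses, a model of $Q^r$ can be found in polynomial time with probability at least $1/2$, provided that $2^w\ge\lceil\log L\rceil+3$.*

## 4 An Embedding Framework

Let $D\ge2$, $b\ge1$ and $\Sigma=\{0,1\}^b$. A *$(D,b)$-system* $\varphi$ has variables $y_1,\dots,y_D\in\Sigma$. It has one constraint, given by a truth table, on each set of at most three variables. The case $b=1$ is 3-SAT, and the case of constant $D$ includes $D$-clique. The following theorem needs no assumption and is proved in Appendix A.

**Theorem 4.** *For every $w$ there is a $K$ with the following property. Let $Q$ be a conclusion in either setting, with $n+|Q|\le N$ and $\ell\ge D^Kb$. Then there are a map $e:\Sigma^D\to\{0,1\}^n$ and a circuit of size at most $(ND2^b)^K$ that turns every $(D,b)$-system $\varphi$ into a formula*
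$$\psi_\varphi\ \equiv\ \bigvee_{y\models\varphi}Q^{e(y)}.$$
*In the clausal setting, $\psi_\varphi$ is a CNF.*

*Remarks.* The disjunction ranges over up to $2^{Db}$ heavily overlapping sets, so the content is the size bound. If $\varphi$ has at most one solution, then $\psi_\varphi$ is either a contradiction or exactly a shift of $Q$.

Let $\Gamma(D,b)$ be the least size of a randomized circuit that distinguishes, with error at most $1/3$, systems with no solution from systems with exactly one. Theorems 1 and 3 follow from the unconditional inequality
$$\gamma\ \le\ \frac{(ND2^b)^d}{\Gamma(D,b)}\qquad\text{whenever }\ell\ge D^Kb,\tag{1}$$
where $d$ depends only on $w$ and on the running time of the loss or learner.

## 5 Related Work

**Learning with constraints.** Xu et al. (2018) take monotonicity as an axiom for their loss. Approximating the underlying model count is NP-hard (Roth, 1996). Maene et al. (2024) extend this to gradients and analyze why sampling fails at initialization. These results concern one loss on worst-case formulas, or one family of estimators. Ours concern all tractable semantic losses on each sufficiently restrictive rule. They also limit polynomial-time uses of approximate compilation (Ahmed et al., 2023; Badreddine et al., 2026).

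**Shortcuts.** Van Krieken et al. (2022) analyze the bias of particular fuzzy implications, and Takemura and Inoue (2026) compare methods on the task of Li et al. Reasoning shortcuts (Marconato et al., 2023; Takemura et al., 2026) arise when the constraint does not determine the concepts. Our obstruction is computational, and persists when the conclusion has a single model.

**Semantic properties of programs.** Barak et al. (2012) asked whether efficient semantic properties of circuits can be decided from input–output access alone. The closest earlier result is due to Impagliazzo et al. (2017): an efficient semantic property that is sensitive to many single-assignment changes of a small circuit yields a faster algorithm for Circuit-SAT. We follow their strategy, together with the isolation of Valiant and Vazirani (1986). The new step is to replace the single assignment by the whole model set of a prescribed constraint, within formulas or CNFs, and with a sharp dependence on its density.

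**Combinatorial tools.** Lemma 2 is a variant of the combinatorial gap theorem of Barto and Kozik (2022), extended to large alphabets by Guruswami et al. (2024). We include a short proof. Our codes use the idea of zero-error list decoding (Elias, 1988), and the case of disjoint clauses is related to the promise problems of Brandts et al. (2021). Alternating between a large matching and a small hitting set goes back to Erdős and Rado (1960); see Akmal and Williams (2021) for its use on CNFs.

## 6 Conclusion

We have shown that tractability and monotonicity together force a loss to ignore restrictive conclusions. To avoid the shortcut, one must restrict the constraint language, accept dependence on syntax, pay superpolynomial time, or obtain information about the conclusion from other supervision.

The results are asymptotic and their constants are poor. They say nothing about conclusions consisting of one atom, such as the rotated-digit rule of Li et al., or about conclusions whose only consequences are wide clauses. Whether Theorem 2 holds under (H1) alone, or with the threshold of Theorem 1(c), remains open.

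## A Proof of Theorem 4

We first cover $Q$ by few matchings. We then choose a code $e$ such that, for each matching, any assignment is consistent with boundedly many messages $y$. Finally, we express the existence of a consistent message by local tests.

### A.1 Covering by matchings

**Lemma 1.** *Let $A,b\ge1$ be integers, and let $F_0$ be a satisfiable $w$-CNF with $t(F_0)\ge w(2wA)^{w+1}b$. Then $F_0$ entails a disjunction of at most $(wA2^b)^w$ matchings, each of size $Ab$.*

*Proof.* Put $s=Ab$. We build a tree of CNFs with root $F_0$. If a node $F$ contains a matching of size $s$, record one and stop there.

Otherwise, let $Z$ be the variable set of a maximal matching in $F$. Then $|Z|<ws$, and $Z$ meets every nonempty clause of $F$. Split $Z$ into at most $wA$ groups of at most $b$ variables. Create a child for each group $G$ and each $\rho\in\{0,1\}^G$. It consists of the clauses of $F$ that meet $G$ and have no literal made true by $\rho$, with their $G$-literals deleted.

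Width decreases at each step, so the depth is at most $w$. Each node has at most $wA2^b$ children, so at most $(wA2^b)^w$ matchings are recorded.

Fix $x\models F_0$. For $F$ satisfied by $x$, let $\kappa(F)$ be the largest number of clauses of $F$ whose sets of literals true at $x$ are pairwise disjoint. At the root, the true literals of such a largest family number at most $w\kappa(F_0)$. By maximality every clause contains one of them, so fixing them satisfies $F_0$. Hence
$$\kappa(F_0)\ge t(F_0)/w\ge(2wA)^{w+1}b.$$

Suppose that $x\models F$, that $\kappa(F)\ge2ws$, and that no matching is recorded at $F$. Consider a family attaining $\kappa(F)$. At most $|Z|\le\kappa(F)/2$ of its clauses have a true literal on $Z$. Each of the others meets $Z$, and only in false literals. Some group $G$ meets at least $\kappa(F)/(2wA)$ of these.

Let $F'$ be the child given by $G$ and $x|_G$. Only false literals were deleted in forming it. Therefore $x\models F'$ and $\kappa(F')\ge\kappa(F)/(2wA)$.

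Along the resulting path, $\kappa\ge2wAb=2ws$ at every depth up to $w$. A node at depth $w$ has no literals, so the path must stop earlier at a recorded matching. This matching is satisfied by $x$. ∎

### A.2 From local to global solutions

In a constraint system, the *scope* of a constraint is the set of variables on which it is declared. Let $\mathrm{Sol}(I)$ be the set of assignments to $I$ satisfying all constraints with scope contained in $I$.

**Lemma 2.** *For $k\ge1$, put $T_0=0$ and $T_h=hT_{h-1}+k$. Suppose that all scopes of a finite system have size at most $k$, and that $1\le|\mathrm{Sol}(I)|\le h$ whenever $|I|\le T_h$. Then the system has a solution.*

*Proof.* We use induction on $h\ge1$. For $|I|\le k$, call $\sigma\in\mathrm{Sol}(I)$ *durable* if it extends to a member of $\mathrm{Sol}(I\cup W)$ for every $W$ with $|W|\le T_{h-1}$.

Every such $I$ has a durable assignment. Otherwise, choose a failing set $W_\sigma$ for each of the at most $h$ assignments $\sigma$. The set $I\cup\bigcup_\sigma W_\sigma$ has size at most $T_h$, so it has a solution. Its restriction $\sigma$ to $I$ extends to $I\cup W_\sigma$, a contradiction.

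Restrictions of durable assignments are durable. So if each variable has exactly one durable value, these values agree with a durable assignment on every scope, and they form a solution. This always happens for $h=1$.

Otherwise some variable $i$ has durable values $a\ne a'$. Fix it to $a$. Let $W$ be a set of at most $T_{h-1}$ other variables. The set $\mathrm{Sol}(W\cup\{i\})$ has at most $h$ members, including one with value $a$ and one with value $a'$. So the new system has between $1$ and $h-1$ solutions on $W$, and induction applies. ∎

### A.3 Local codes

Put $q=2^w$. Let $\mathcal J$ be the family of nonempty subsets of $[D]$ with fewer than $q$ elements, so $|\mathcal J|\le D^q$. A *local code* gives each Boolean variable $v$ a set $J(v)\in\mathcal J\cup\{\emptyset\}$ and a function $\chi_v:\Sigma^{J(v)}\to\{0,1\}$. It defines
$$e(y)_v=\chi_v(y_{J(v)}).$$
The *scope* of a clause is the union of $J(v)$ over its variables. For fixed $x$, the condition that $x\oplus e(y)$ satisfies the clause is a constraint on $y$ with this scope.

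Let $J\in\mathcal J$ and $Y\subseteq\Sigma^J$ with $|Y|=q$. A clause *separates* $(J,Y)$ if all its variables have $J(v)=J$ and the vectors $(\chi_v(\sigma))_v$, $\sigma\in Y$, include every assignment to those variables. The code is *good* for a matching $R$ if every pair $(J,Y)$ is separated by some clause of $R$.

**Lemma 3.** *Suppose the code is good for $R$. For every $x$ and every $I\subseteq[D]$, fewer than $q$ assignments to $I$ satisfy all the constraints given by clauses of $R$ with scope in $I$.*

*Proof.* Take $q$ distinct assignments to $I$. Their restrictions to some $J\subseteq I$ with $1\le|J|<q$ are distinct: repeatedly add a coordinate that splits two assignments not yet distinguished. Some clause of $R$ separates these restrictions. One of them shifts $x$ to the assignment falsifying that clause. ∎

Let $T=T_{q-1}$ be the constant of Lemma 2 for $k=\max(3,wq)$. It depends only on $w$.

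Let $F$ be a $w$-CNF containing a matching for which the code is good. For $\sigma\in\Sigma^I$, let $F_{I,\sigma}$ consist of the clauses of $F$ with scope in $I$, shifted by the code bits that $\sigma$ determines. Let $\varphi_I$ consist of the constraints of $\varphi$ with scope in $I$. For every $x$,
$$\exists\,y\models\varphi:\ x\oplus e(y)\models F\quad\Longleftrightarrow\quad\bigwedge_{|I|\le T}\ \bigvee_{\sigma\in\Sigma^I,\ \sigma\models\varphi_I}F_{I,\sigma}(x).\tag{2}$$
The forward direction follows by restricting $y$. For the converse, consider the system formed by $\varphi$ and the constraints from $F$. The right side gives $|\mathrm{Sol}(I)|\ge1$ and Lemma 3 gives $|\mathrm{Sol}(I)|\le q-1$, so Lemma 2 applies.

Below, *small* means at most $(ND2^b)^{O(1)}$, with an exponent depending only on $w$.

### A.4 The clausal setting

**The code.** Put $A=q^22^{wq}$. For large $K$ we have $\nu(Q)\ge|\mathcal J|Ab$. So $Q$ contains a matching $R$ made of parts $R_J$, $J\in\mathcal J$, each with $Ab$ clauses. Give the variables of $R_J$ the set $J$ and independent uniformly random functions $\chi_v$. Give all other variables the empty set and the code bit $0$.

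Fix $J$. Each clause of $R_J$ independently separates a given $(J,Y)$ with probability at least $2^{-wq}$. There are at most $2^{bq^2}$ sets $Y$. So the probability that some $Y$ is not separated is at most $2^{bq^2}\exp(-bq^2)<1$. Choosing the functions separately for each $J$ gives a good code.

**The formula.** Take $F=Q$ in (2). The left side is $\bigvee_{y\models\varphi}Q^{e(y)}$. The right side has at most $(D+1)^T$ factors, and it remains to write each as a small CNF.

Fix $I$, and let $X$ be the set of variables of the parts $R_J$ with $J\subseteq I$. Then $|X|\le2^TwAb$, and each $R_{I,\sigma}$ depends only on $X$. For $\rho\in\{0,1\}^X$, let $Y_\rho$ be the set of $\sigma\models\varphi_I$ with $\rho\models R_{I,\sigma}$. Lemma 3 gives $|Y_\rho|<q$. The factor for $I$ is equivalent to
$$\bigwedge_{\rho\in\{0,1\}^X}\Big([x|_X\ne\rho]\ \vee\bigvee_{\sigma\in Y_\rho}Q_{I,\sigma}\Big).$$
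The condition $x|_X\ne\rho$ is one clause, so each bracket expands into at most $N^q$ clauses. Given $Q$ and the tables of the code, the whole construction takes small time. It is therefore computed by a small circuit.

### A.5 The general setting

**The code.** Put $A=D^{K_1}$, where $K_1$ is a large integer depending only on $w$. For $K$ large relative to $K_1$, Lemma 1 applies to $\bar Q$. Thus $Q\models\bigvee_{R\in\mathcal R}R$, where $|\mathcal R|\le(wA2^b)^w$ and each $R$ has $Ab$ clauses.

For every variable, independently choose $J(v)\in\mathcal J$ and then $\chi_v$ uniformly at random. For fixed $R,J,Y$, each clause of $R$ independently separates $(J,Y)$ with probability at least $\theta=(2D)^{-qw}$. The probability that the code is not good for some $R\in\mathcal R$ is at most
$$(wA2^b)^wD^q2^{bq^2}\exp(-\theta Ab)\ \le\ \big[(2wA)^wD^q2^{q^2}\exp(-\theta A)\big]^b.$$
Since $\theta A\ge D^{K_1-2qw}$, this is below $1$ for all $D\ge2$ once $K_1$ is large. Fix a code that is good for every $R\in\mathcal R$.

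**The formula.** Let $Y_R(x)=\{y:x\oplus e(y)\models R\}$. By Lemma 3 it has fewer than $q$ members.

A set $\tau$ of equations $y_i=a$ is a $(D,b)$-system. So (2), with $F=R$, gives a small formula $\mathrm{sat}_R[\tau](x)$ stating that some member of $Y_R(x)$ satisfies $\tau$. Exactly one member does so if and only if $x$ satisfies
$$\mathrm{one}_R[\tau]=\mathrm{sat}_R[\tau]\wedge\bigwedge_{i}\bigwedge_{a\ne a'}\neg\big(\mathrm{sat}_R[\tau,y_i=a]\wedge\mathrm{sat}_R[\tau,y_i=a']\big).$$
In that case, call this member $y^*$. For $|J|\le\max(3,q)$, any Boolean function $g(y^*_J)$ is computed by the small formula
$$\bigvee_{\sigma\in\Sigma^J}\big(g(\sigma)\wedge\mathrm{sat}_R[\tau,y_J=\sigma]\big).$$
This applies to each constraint of $\varphi$ and each bit of $e(y^*)$. Substituting these formulas, define
$$\psi_\varphi=\bigvee_{R\in\mathcal R}\ \bigvee_{|\tau|\le q}\Big(\mathrm{one}_R[\tau]\wedge\varphi(y^*)\wedge Q(x\oplus e(y^*))\Big).$$
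There are at most $(D2^b+1)^q$ sets $\tau$, so $\psi_\varphi$ is small. The system $\varphi$ enters only through table entries placed at the leaves, so a small circuit outputs $\psi_\varphi$.

If $x\models\psi_\varphi$, then $x\models Q^{e(y^*)}$ for a solution $y^*$ of $\varphi$. Conversely, suppose $y\models\varphi$ and $x\oplus e(y)\models Q$. Then $y\in Y_R(x)$ for some $R\in\mathcal R$. Fewer than $q$ equations distinguish $y$ from the other members of $Y_R(x)$, and the corresponding disjunct holds. This proves Theorem 4. ∎

## B Proofs of Theorems 1 and 3

### B.1 Hardness of unique solutions

We use two standard facts. First, one can efficiently sample an affine subspace of $\{0,1\}^m$ that meets any given nonempty set in exactly one point with probability $\Omega(1/m)$ (Valiant and Vazirani, 1986). Second, a bounded-error randomized circuit of size $Z$ on $m$ inputs can be made deterministic with size $O(mZ)$ (Adleman, 1978).

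**Lemma 4.**
*(a) Under (H1), $\Gamma(k,1)$ is not polynomially bounded.*
*(b) Under (H2), $\Gamma(k,1)\ge2^{k^{\delta'}}$ for some $\delta'>0$ and all large $k$.*
*(c) Under (H3), for every $E$ there is a $D$ with $\Gamma(D,b)\ge2^{Eb}$ for all large $b$.*

*Proof.* Conjoin a 3-CNF on $m$ variables with a random affine condition. Introducing a variable for each gate converts the result to a 3-CNF with the same number of solutions and $m^{O(1)}$ variables. Variables forced to $0$ pad it to any larger number $k$. After repetition and derandomization, 3-SAT on $m$ variables has circuits of size $k^{O(1)}\Gamma(k,1)$. This gives (a) and (b).

For (c), assume $E\ge3$. The ordered $D$-cliques of a graph on $\Sigma$ are the solutions of a $(D,b)$-system. Restrict each $y_i$ to an independent random affine subspace. Suppose that after the first $i-1$ restrictions some solutions survive, and that they all agree on $y_1,\dots,y_{i-1}$. The next restriction leaves exactly one value of $y_i$ with probability $\Omega(1/b)$. So a satisfiable system becomes uniquely satisfiable with probability $\Omega(1/b)^D$.

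For fixed $D$, repetition and derandomization give clique circuits of size $b^{O(1)}2^{2b}(\Gamma(D,b)+2^{3b})$. Apply (H3) with exponent $E+3$. ∎

### B.2 Proof of Theorem 1

We first prove (1). We may assume $\gamma>0$, so that $\gamma\ge2^{-n}$.

Given $\varphi$, compute $\psi_\varphi$ and draw $u\in\{0,1\}^n$ uniformly. Run the loss algorithm on $(\beta\vee\psi_\varphi^u,\,p)$, and test whether its output is more than $\varepsilon$ away from $S_\beta(p)$. Outputs have bounded length, so this test is a comparison with two hard-wired rationals: the least and greatest of that length within $\varepsilon$ of $S_\beta(p)$.

If $\varphi$ has no solution, then $\beta\vee\psi_\varphi^u\equiv\beta$. The test succeeds with probability at most $1/3$.

If $\varphi$ has the single solution $y$, then $\beta\vee\psi_\varphi^u\equiv\beta\vee Q^{e(y)\oplus u}$, and $e(y)\oplus u$ is uniform. For a $\gamma$ fraction of $u$, the test succeeds with probability at least $2/3$.

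For each $u$, take the majority of $O(n)$ runs, reducing the error in these cases to $2^{-n}/100$. Draw $\lceil3/\gamma\rceil$ values of $u$, and accept if some majority succeeds. This distinguishes the two kinds of system with error at most $1/3$. The circuit has size at most $(ND2^b)^d/\gamma$ for a constant $d$ independent of $D$ and $b$. This proves (1).

**(a)** Suppose $\ell\ge n^\eta$ and $\gamma\ge n^{-a}$ for all large $n$, where $\eta>0$. For large $k$, apply (1) with $n=\lceil k^{K/\eta}\rceil$, $D=k$ and $b=1$. It gives $\Gamma(k,1)\le k^{O(1)}$, contradicting Lemma 4(a).

**(b)** Take $b=1$ and $D=\lfloor\ell^{1/K}\rfloor\le N$. For large $C$, Lemma 4(b) applies and gives
$$\gamma\le N^{3d}2^{-D^{\delta'}}\le2^{-\ell^c},\qquad c=\delta'/(2K).$$

**(c)** Take $D$ from Lemma 4(c) with $E=2d+1$, and put $b=\lfloor\ell/D^K\rfloor$. For large $C$, the lemma applies and $2^b\ge ND$. Hence
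$$\gamma\le2^{2db-Eb}=2^{-b}\le2^{-\ell/(2D^K)}.\qquad∎$$

### B.3 Proof of Theorem 3

Fix $D,b$ with $\ell\ge D^Kb$. For each $r$, consider the formulas $\psi\equiv Q^r$ of length at most $(ND2^b)^K$, using only CNFs in the clausal setting. Choose one, $\psi_r$, that minimizes the probability that the learner outputs a model of $Q^r$ on $(\beta\vee\psi_r,\,p)$. Put $\alpha_r=\beta\vee\psi_r$, and let $\gamma$ now be the success probability for these phrasings. Assume $\gamma>0$.

Given $\varphi$, draw $u$ uniformly and run the learner on $(\beta\vee\psi_\varphi^u,\,p)$. Accept if its output satisfies $\psi_\varphi^u$. A system with no solution is never accepted. By minimality, a system with one solution is accepted with probability at least $\gamma$. Repeating $\lceil2/\gamma\rceil$ times proves (1) for this $\gamma$.

For (i), the success probability does not depend on the phrasings, so the three deductions in Appendix B.2 apply unchanged.

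For (ii) under (H1), use the parameters of deduction (a). The phrasings have length $n^{O(1)}$, and Lemma 4(a) forces $\gamma<n^{-a}$ for infinitely many $k$, hence for infinitely many $n$.

For (ii) under (H3), take $D$ as in deduction (c) and $b=\lceil a'\log N\rceil$ for a large constant $a'\ge a$. Then $\ell\ge D^Kb$ once $C$ is large. The phrasings have length $N^{O(1)}$, and $\gamma\le2^{-b}\le N^{-a}$. ∎

## C Proof of Theorem 2

We weaken $Q$ to a disjunction of matchings on disjoint variables. Their shifts are independent, so they can be removed one at a time.

**Lemma 5.** *For all integers $w,B\ge1$ there is a $B'$ with the following property. If $s\ge2$ is an integer and $t(Q)>s^{B'}$, then $Q\models R_1\vee\dots\vee R_m$, where the $R_i$ are matchings on pairwise disjoint variable sets and $R_i$ has size $(s+i)^B$.*

*Proof.* For $j=0,\dots,w$ we construct a $w$-CNF $F_j$ and a variable set $U_j$, choosing matchings along the way. We maintain three conditions:

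1. $F_j\models\bar Q$, and every model of $\bar Q$ satisfies $F_j$ or a chosen matching.
2. Every clause of $F_j$ has at most $w-j$ literals outside $U_j$.
3. All chosen matchings lie in $U_j$.

Start with $F_0=\bar Q$ and $U_0=\emptyset$.

Given $F_j$, group its clauses that have a literal outside $U_j$ by their part $\pi$ inside $U_j$, which may be empty. There are at most $g=(2|U_j|+1)^w$ groups. Let $G_\pi$ be the set of outside parts in the group of $\pi$, and put $z=(s+|U_j|+g)^B$. Call $\pi$ *heavy* if $G_\pi$ contains a matching of size $gwz$.

For each heavy $\pi$ in turn, choose the next $R_i$ from this matching, avoiding the variables already used in this round. To see that this is possible, note that $i\le|U_j|+g$, so at most $z$ clauses are needed. At most $(g-1)wz$ variables have been used, and each blocks at most one clause. Then replace the whole group by the clause $\pi$. This gives $F_{j+1}$.

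For each other $\pi$, take a maximal matching in $G_\pi$. Form $U_{j+1}$ by adding to $U_j$ the variables of these maximal matchings and of the new $R_i$.

Each $\pi$ entails its group, so $F_{j+1}\models F_j$. A model of $F_j$ that falsifies $F_{j+1}$ falsifies some heavy $\pi$. It therefore satisfies all of $G_\pi$, including the matching chosen from it. This gives condition 1. A maximal matching meets every member of $G_\pi$, which gives condition 2. Condition 3 is immediate.

We have $|U_{j+1}|\le|U_j|+g^2w^2z$, so $|U_w|\le s^{B'}$ for some $B'=B'(w,B)$. The formula $F_w$ uses only $U_w$. If it were satisfiable, then $\mu(\bar Q)\ge\mu(F_w)\ge2^{-|U_w|}$, contradicting $t(Q)>s^{B'}$. So $F_w$ is unsatisfiable, and condition 1 finishes the proof. ∎

*Proof of Theorem 2.* Let $C_0,c_0$ be the constants of Theorem 1(b) in the clausal setting. Choose an integer $B\ge\max(2C_0,1/c_0)$. Apply Lemma 5 with $s=\lceil t(Q)^{1/B'}\rceil-1$. For large $C$, we have $s\ge\log N$ and $s\ge t(Q)^{1/(2B')}$, and $s$ exceeds any prescribed constant.

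Let $\beta_0=\beta$, and let $\beta_i$ be the CNF expansion of $\beta_{i-1}\vee R_i^r$. Since $\beta\models\beta\vee Q^r\models\beta_m$, monotonicity gives
$$S_\beta(p)\ \ge\ S_{\beta\vee Q^r}(p)\ \ge\ S_{\beta_m}(p).\tag{3}$$

Fix $i$, and condition on the coordinates of $r$ outside $R_i$. Then $\beta_{i-1}$ is fixed, while $R_i^r$ is a uniformly random shift. The CNF $\beta_{i-1}$ has at most $N(s+i)^{Bi}$ clauses. So the size $N_i$ of the instance $(\beta_{i-1},R_i,p)$ satisfies
$$\log N_i\le O(\log N)+Bi\log(s+i)\le(s+i)^2.$$
Thus $\nu(R_i)=(s+i)^B\ge(\log N_i)^{C_0}$, and Theorem 1(b) gives
$$\Pr_r\big[\,|S_{\beta_i}(p)-S_{\beta_{i-1}}(p)|>2\varepsilon\,\big]\le2^{-(s+i)^{Bc_0}}\le2^{-s-i}.$$

By a union bound, with probability at least $1-2^{-s}$ all $m\le n$ steps change the loss by at most $2\varepsilon$. Together with (3), this proves the theorem with $c=1/(2B')$. ∎

## D Proof of Proposition 1

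Call the variable sets of the clauses of $Q$ *blocks*. The formula $Q^r$ forbids one pattern in each block. Delete the tautological clauses of $\alpha$. Say that a clause *pins* $(i,a)$ if it contains all variables of block $i$ and the pattern $a$ falsifies those literals.

Every clause of $\alpha$ pins a forbidden pattern. Otherwise it could be falsified while avoiding all forbidden patterns, contradicting $Q^r\models\alpha$. Hence the indicator of the forbidden patterns solves the linear program
$$z\ge0,\qquad\sum_az_{i,a}=1\ \text{ for each block }i,\qquad\sum_{(i,a)\text{ pinned by }\pi}z_{i,a}\ge1\ \text{ for each clause }\pi.$$

Compute any solution, and put $j=\lceil\log L\rceil+1$. Independently in each block, choose a uniform pattern among those with $z_{i,a}<1/j$. There are at least $2^w-j\ge2$ such patterns.

A clause that pins at most $j$ pairs pins one with $z_{i,a}\ge1/j$. That pattern is never chosen, so the clause is satisfied. Any other clause is falsified with probability at most $2^{-j}\le1/(2L)$. By a union bound, the chosen assignment satisfies $\alpha\equiv Q^r$ with probability at least $1/2$. ∎
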